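# Adaptive testing with arbitrary tasks: The cost of strategic behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal assigns a sequence of tasks to learn whether an agent is good, and the agent can fail tasks on purpose. Deb and Stewart (2018) solve this problem when one task is most informative and good types are at least as able as bad types on every task (group monotonicity). We study it for arbitrary finite sets of tasks and types. We compare the exponential rate at which the optimal error vanishes with a full-effort benchmark, which is the usual one under group monotonicity. Strategic behavior at worst halves this rate and at best multiplies it by the number of good types. Both bounds are sharp. A stage in which the agent identifies himself, followed by a simple mastery test, attains at least a third of the optimal rate in every environment. When abilities take two common values, menus of mastery tests attain the optimal rate, which we compute. At a fixed level of accuracy, strategic behavior lengthens the test by at most a logarithmic factor under group monotonicity or with menus. Without either, the factor is unbounded.

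**Keywords.** Adaptive testing, strategic shirking, error exponents, mastery tests, menus.

**JEL classification.** C44, D82, D83.

## 1. Introduction

An examiner who adapts her questions to earlier answers gives the candidate some control over what he is asked. In this paper, we determine how much the candidate's strategic behavior can cost her, and we construct tests that she can use in response.

We work in the model of Deb and Stewart (2018). A principal commits to a test with a fixed number of periods. The agent knows his ability on each task, wants to pass, and can secretly shirk. Deb and Stewart impose *group monotonicity*: on every task, every good type is at least as able as every bad type. They show that the optimal test for a nonstrategic agent then remains optimal if one task is most informative or if there are only two types. Outside these cases, their examples show that shirking can either help or hurt the principal. They leave open how large these effects can be and what a good test looks like. These questions arise whenever ability has several dimensions, since different tasks are then needed to expose different weaknesses.

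Our main result (Theorems 1 and 2) gives the exact range of the effect of strategic behavior on the speed of learning. Let $r$ be the exponential rate at which the error of the optimal test vanishes as the test grows longer. Let $r^N$ be the corresponding rate in a full-effort benchmark. Under group monotonicity the benchmark is that of Deb and Stewart; in general it also includes bad types who hide their advantages over a good type. With $K$ good types,

$$\tfrac12\, r^N\le r\le K r^N .$$

Neither constant can be improved, even under group monotonicity. Thus strategic behavior can double the length of a very accurate test, and can do no worse. The guarantee holds without any change in how tasks are assigned. Only the verdicts need to change.

We next ask which tests to use. A *mastery test* repeats each task on a list until the agent meets a standard on it, and passes him if he finishes the list in time. Full effort is optimal for every type in such a test. We give an explicit formula that determines the optimal rate within a factor of three in every environment (Theorem 3). The guarantee is met by first letting the agent name his type through a pattern of deliberate failures, and then giving him a mastery test for that type. With menus the factor is two.

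For one leading class we solve the problem exactly. Suppose that each skill is either present or absent, with success probabilities common across skills. For any rule specifying which combinations of skills are good, menus of mastery tests attain the optimal rate (Theorem 4). Under a condition on the speed of communication, the menu can be dispensed with.

Finally, we consider short tests drawn from a large bank of tasks, for which rates are a poor guide. Under group monotonicity, or with menus, a reliable full-effort test of length $T$ can be replaced by one of length $O(T\log T)$ that gives no incentive to shirk (Theorem 5). The constant does not depend on the environment. Without either condition, there is no bound at all (Theorem 6). A fixed number of questions can suffice against every fixed pattern of effort, while arbitrarily many are useless against an agent who reacts to the questions.

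### Related literature

Glazer and Rubinstein (2004), Ball and Kattwinkel (2019), and Hancart (2022) study how an agent's messages should guide the choice of a single verification or test. Cetemen and Dilmé (2026) study dynamic test design in a probation model with one good and one bad type. Our concern is the length of a test with many types and noncomparable tasks.

The benchmark is a problem of controlled sensing (Chernoff 1959). For a fixed number of observations, Nitinawarat et al. (2013) bound its error rate, and Komiyama et al. (2022) characterize the rate of a related problem as a limit of multistage optimization problems. Our lower bound on the error adapts the change-of-measure argument of this literature. Brandão et al. (2020) show that an adversary gains nothing in rate from reacting to past observations when there is one experiment. Modak et al. (2023) allow a choice of experiments and study the rate of one error when the other is held fixed. We require both errors to vanish, and our good types cooperate with the principal. Online manipulation is also studied in property testing (Kalemaj et al. 2023, Kelman et al. 2024). There the adversary has a budget of erasures or corruptions, whereas our agent can suppress any number of successes and can create none.

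Several of our tools are borrowed. The supermartingale in Theorem 1 is a standard construction (see Grünwald et al. 2024). Mastery testing is familiar in psychometrics (Lewis and Sheehan 1990), and retesting under a common time budget appears in Feige et al. (1994). The covering number in Theorem 4 is a form of fractional certificate complexity (Aaronson 2008). Theorem 5 uses a Hellinger bound in the spirit of Jayram (2009) and the multiscale sampling idea of Levin (1987). Theorem 6 draws on locally checkable proofs (Ben-Sasson et al. 2006), local consistency on graphs of high girth (Charikar et al. 2009), and sparse sampling (Kearns et al. 2002).

## 2. Model

**Tasks and types.** An *environment* consists of a finite set $Q$ of tasks, $K\ge1$ good types $\theta_i$ ($i\in G$), and $m\ge 1$ bad types $\theta_j$ ($j\in B$). Each type is a vector of abilities in $(0,1)^Q$. In each of $T$ periods the principal assigns a task $q$. The agent sees it and chooses a hidden, costless effort $a\in[0,1]$. He succeeds with probability $a\theta(q)$, and both parties observe the outcome.

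We assume only that no bad type is weakly better than some good type at every task. Otherwise the former could imitate the latter perfectly. *Group monotonicity* is the further requirement that $\theta_i(q)\ge\theta_j(q)$ for all $i\in G$, $j\in B$, and $q\in Q$.

**Tests and menus.** A deterministic test maps each history of tasks and outcomes to the next task, and each terminal history to a verdict of pass or fail. A *test* is a distribution over deterministic tests. The principal commits to it, and the agent does not observe its realization. A *menu* is a finite set of tests from which the agent picks one. The agent maximizes his probability of passing, and we write $v_k$ for the maximum attained by type $k$.

**Errors and rates.** The *error* of a test or menu is

$$\max\Big\{\max_{i\in G}(1-v_i),\ \max_{j\in B}v_j\Big\}.$$

Let $\varepsilon_T$ be the least error of a $T$-period test, and $\varepsilon^M_T$ that of a menu of such tests. The corresponding *rates* are

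$$r=\liminf_{T\to\infty}-\tfrac1T\log\varepsilon_T,\qquad r^M=\liminf_{T\to\infty}-\tfrac1T\log\varepsilon^M_T .$$

Reaching a small error $\delta$ takes about $\log(1/\delta)/r$ periods. Deb and Stewart's principal minimizes the prior-weighted average of the mistake probabilities. That average lies between the error and the error times the smallest prior probability. Hence $r$ is also the rate at which her payoff approaches the first best, for every full-support prior.

**Divergence.** We write

$$D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$

Let $D^+(x\|y)$ equal $D(x\|y)$ if $x>y$ and zero otherwise. The one-sided version matters because a performance below a type's ability is no evidence against that type.

## 3. Benchmark: Full effort

A bad type who is better than a good type at some task can be detected under full effort, but he can costlessly hide this advantage. The benchmark must allow for that. Write $\theta\wedge\theta'$ for the task-by-task minimum of two ability vectors.

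In the *benchmark*, the agent always chooses full effort, and the list of bad types is enlarged to include $\theta_i\wedge\theta_j$ for all $i\in G$ and $j\in B$. We write $\varepsilon_T^N$ for the least error in this statistical problem and $r^N$ for its rate.

Under group monotonicity, $\theta_i\wedge\theta_j=\theta_j$, so nothing is added. Nothing is added either if the type space is a product set and every type below a bad type is bad. In both cases the benchmark is simply the original problem with a nonstrategic agent.

## 4. The cost of strategic behavior

**Theorem 1.** *In every environment and for every $T$,*

$$\varepsilon_T\le\varepsilon^N_T+\sqrt{Km\,\varepsilon_T^N}\qquad\text{and}\qquad\varepsilon^N_{KT}\le K\varepsilon^M_T.$$

*The first bound can be met by changing only the verdicts of an optimal benchmark test. Consequently, $r^N/2\le r\le r^M\le Kr^N$.*

An accurate benchmark test must, with high probability, generate strong evidence for a good type $\theta_i$ against every type $\theta_i\wedge\theta_j$. The principal can therefore demand such evidence before passing the agent. Shirking lets a bad type steer the test, but it cannot raise the expected value of this likelihood ratio above one. Balancing the two kinds of mistakes produces the square root.

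This simple regrading might seem wasteful, since it ignores the possibility of redesigning the test. In the worst case nothing better is possible.

**Theorem 2.** *Fix $\eta>0$.*

*(i) There is a group monotone environment with one good type in which $0<r\le r^M\le(\frac12+\eta)r^N$.*

*(ii) For every $K$, there is a group monotone environment with $K$ good types in which $r\ge(K-\eta)r^N>0$.*

In part (i), each bad type lacks one of many skills. Under full effort, a failure on one skill counts against the good type and equally against all bad types who have that skill. A strategic bad type can produce such failures at will. By failing half of the tasks he could do, he uses up the principal's time while looking like an unlucky good type.

In part (ii), each good type has a different specialty. Under full effort the principal must search for it. A strategic agent can tell her where to look by shirking on an easy task.

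## 5. Mastery tests

Theorem 1 starts from an optimal benchmark test, which is itself hard to find. We now construct tests directly.

A *section* assigns one task repeatedly. It ends as soon as the number of successes reaches a threshold, which may depend on the number of attempts so far. A *mastery test* is a list of sections taken in order. The agent passes if and only if he finishes all of them by period $T$.

Turning a failure into a success can only end a section sooner, and it has no effect on the content of later sections. Full effort is therefore optimal for every type in a mastery test.

### 5.1 Arbitrary tasks

For a good type $i$ and a number $A\ge0$, define

$$x_i^A(q)=\min\{x\in[0,1]:D(x\|\theta_i(q))\le A\},$$

$$\Phi_i(A)=\max_{\lambda\in\Delta(Q)}\ \min_{j\in B}\ \sum_q\lambda(q)\,D^+\big(x_i^A(q)\,\|\,\theta_j(q)\big).$$

The first quantity is the worst performance that the principal must tolerate if she is to fail type $i$ with probability about $e^{-AT}$. The second is the speed at which that performance rules out all bad types, under the best mix of tasks.

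The function $\Phi_i$ is continuous, nonincreasing, and positive at zero. It therefore has a unique fixed point $\Lambda_i>0$, which can be found by bisection and linear programming. Let

$$\Lambda=\min_{i\in G}\Lambda_i,\qquad R=\max_{\lambda\in\Delta(Q)}\ \min_{i\in G}\ \sum_q\lambda(q)\log\frac1{1-\theta_i(q)}.$$

The number $R$ measures how quickly every good type can produce at least one success. It governs communication when there is no menu. In a *declaration stage*, the principal eliminates candidate good types one at a time. She compares two candidates, lets successes in odd periods favor one and successes in even periods favor the other, and waits for a success.

**Theorem 3.** *The following hold in every environment.*

*(i) We have $\Lambda/2\le r^M\le\Lambda$, and menus of mastery tests attain the lower bound.*

*(ii) We have $\frac13\min\{\Lambda,R\}\le r\le\min\{\Lambda,R\}$, and a declaration stage followed by a mastery test attains the lower bound. If $R\ge2\Lambda$, such tests attain the rate $\Lambda/2$.*

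The test for type $i$ gives each task a minimum number of attempts, and then continues it until the success rate reaches $x_i^\Lambda(q)$. The remaining time is a common reserve for bad luck. Because the standard on each task is fixed in advance, a bad type gains nothing by delaying.

Deb and Stewart observe that optimal menus appear very difficult to characterize. Part (i) shows that, in terms of rates, a menu with one mastery test for each good type is always within a factor of two of the optimum.

### 5.2 Binary skills

An environment has *binary skills* if there are numbers $\theta_L<\theta_H$ such that, on each task, either all abilities lie in $\{\theta_L,\theta_H\}$ or all types have the same ability. The sets of good and bad types are otherwise unrestricted, so group monotonicity may fail.

For each good type $i$, consider nonnegative weights on tasks with the following property: for every bad type $j$, the tasks on which $i$ is high and $j$ is low have total weight at least one. Let $\tau_i$ be the least possible sum of such weights, and let $\tau=\max_{i\in G}\tau_i$.

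**Theorem 4.** *Suppose the environment has binary skills, and let $x\in(\theta_L,\theta_H)$ solve*

$$D(x\|\theta_L)=\tau D(x\|\theta_H).$$

*Then $r^M=D(x\|\theta_H)$, and menus of mastery tests attain this rate. If $K=1$ or $R\ge2D(\theta_L\|\theta_H)$, then also $r=D(x\|\theta_H)$.*

The optimal rate depends on the hiring standard only through $\tau$. For example, suppose that the good types are all those with at least $k$ skills and the bad types are all those with at most $l<k$. Then $\tau=k/(k-l)$, however many skills there are.

The test is easy to describe. Each success earns a fixed number of points and each failure loses a fixed number. The agent must reach a quota on each of the skills he claims, and the quotas are proportional to the optimal weights.

Since $R\ge-\log(1-\theta_L)$ whenever some task has abilities in $\{\theta_L,\theta_H\}$ for all types, the condition on $R$ holds if the two abilities are not too far apart, as with $\theta_L=0.5$ and $\theta_H=0.8$. It also holds if there is a task that all types find sufficiently easy.

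## 6. Short tests

The factor $Km$ in Theorem 1 is irrelevant to rates, but it can be enormous when the bank of tasks is large. We now hold accuracy fixed and seek bounds that do not depend on the environment.

**Theorem 5.** *There is a universal constant $C$ with the following property. Suppose that $\varepsilon_T^N\le1/10$, let $\delta\in(0,1/2)$, and let $T'\ge C\,T\log(2T)\log(1/\delta)$.*

*(i) Under group monotonicity, there is a $T'$-period test with error at most $\delta$ in which full effort is optimal for every type.*

*(ii) In every environment, there is a menu of $T'$-period tests with error at most $\delta$, in each of which full effort is optimal for every type.*

Part (i) is an approximate counterpart of Deb and Stewart's main theorem that needs no ranking of tasks. Group monotonicity alone lets the principal remove every incentive to shirk at a logarithmic cost in length.

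Without group monotonicity or menus, the conclusion fails in the strongest possible way.

**Theorem 6.** *For every $\delta\in(0,1/4)$ there is a length $T_0$ such that, for every $T$, some environment has the following properties.*

*(i) There is a $T_0$-period test that, under full effort, passes every ability vector weakly above a good type and fails every ability vector weakly below a bad type, in each case with probability at least $1-\delta$. In particular, $\varepsilon^N_{T_0}\le\delta$.*

*(ii) $\varepsilon^M_{T_0}\le\delta$.*

*(iii) $\varepsilon_T\ge\frac12-\delta$.*

By part (i), a bad type gains nothing from fixing in advance how hard to work on each task. The damage in part (iii) comes entirely from his ability to react to the questions. The theorem also shows that $Km$ cannot be replaced by a universal constant in Theorem 1, and that menus can shorten a test by an unbounded factor.

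In the construction, good and bad types differ in a global property of their skills that a small sample cannot reveal directly. Each type's skills also contain a certificate of his group, which can be spot-checked. To conceal his certificate, a bad type must hide one skill from each of many pairs. If he chooses in advance which to hide, he fails the spot check for good types. If he chooses as the questions arrive, he passes it.

## 7. Discussion

### 7.1 Other forms of manipulation

The square-root bound does not depend on binary outcomes or on shirking. Suppose that outcomes lie in a finite set. On task $q$, type $k$ can choose any distribution from a compact convex set $\mathcal A_k(q)$ containing a full-support distribution. Fix a full-support distribution $p_i(q)\in\mathcal A_i(q)$ for each good type.

Let $b_{ij}(q)$ minimize the Kullback–Leibler divergence $D(p_i(q)\|\cdot)$ over $\mathcal A_j(q)$. Suppressing $q$, the first-order condition is

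$$\sum_\omega a(\omega)\frac{p_i(\omega)}{b_{ij}(\omega)}\le1\qquad\text{for all }a\in\mathcal A_j.$$

This is the only property of $\theta_i\wedge\theta_j$ used to prove the first inequality in Theorem 1. That inequality therefore holds when the benchmark consists of the good types $p_i$ and the bad types $b_{ij}$. Each $b_{ij}$ is a history-independent strategy. So, when good types play $p_i$, history-dependent manipulation at most halves the rate attainable against history-independent manipulation.

### 7.2 Remaining questions

We have determined the optimal rate exactly only for binary skills, and we do not know whether the logarithm in Theorem 5 is necessary. The environments in Theorems 2 and 6 use abilities close to zero or one, and those in Theorem 6 are very large. They establish what can be guaranteed in general. Better guarantees may hold for restricted classes of environments.

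## Appendix A: Proofs

We begin with an observation and a lower bound on the error.

**Observation 1.** *Let $0<b<g<1$. Suppose a statistic is multiplied by $g/b$ after a success and by $(1-g)/(1-b)$ after a failure. If the probability of success is at most $b$, the expected multiplier is at most one.*

Indeed, the expected multiplier is increasing in the probability of success and equals one at $b$.

**Lemma 1.** *Let $i\in G$, $x\in[0,1)^Q$, $\beta\in\Delta(B)$, and $A\ge0$ satisfy, for every $q$,*

$$D(x(q)\|\theta_i(q))\le A\qquad\text{and}\qquad\sum_j\beta_jD^+(x(q)\|\theta_j(q))\le A.$$

*Then $\varepsilon_T^M\ge\frac14e^{-AT-c\sqrt T}$ for a constant $c$ independent of $T$.*

*Proof.* Fix a menu, the test that type $i$ chooses, and an optimal strategy $\sigma$ for him with efforts in $\{0,1\}$. Consider the joint law of the realized deterministic test and the history. Let $P_i$ be this law for type $i$ using $\sigma$, and let $P^*$ be the law for a fictitious type with ability $x$ using $\sigma$. Let $P_j$ be the law when bad type $j$ takes the same test and follows $\sigma$, with effort scaled so that his success probability when working is $\min\{x(q),\theta_j(q)\}$.

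Under $P^*$, both $\log(P^*/P_i)$ and $\sum_j\beta_j\log(P^*/P_j)$ are sums of $T$ bounded increments with conditional means at most $A$. Apply Chebyshev's inequality to their martingale parts. For a suitable $c$, both sums are at most $AT+c\sqrt T$ on an event of $P^*$-probability at least $1/2$.

On this event $P_i\ge e^{-AT-c\sqrt T}P^*$. By the inequality of arithmetic and geometric means, the same bound holds for $\sum_j\beta_jP_j$. Splitting the event according to the verdict gives

$$(1-v_i)+\sum_j\beta_jv_j\ge\tfrac12e^{-AT-c\sqrt T}.\qquad\square$$

### Proof of Theorem 1

Fix an optimal benchmark test, with error $\varepsilon=\varepsilon_T^N>0$. Let $L_{ij}$ be the full-effort likelihood ratio of $\theta_i$ to $\theta_i\wedge\theta_j$ at the terminal history. It does not depend on the principal's randomization. Put $\eta=\sqrt{m\varepsilon/K}$. Keep the assignment of tasks, and pass the agent if and only if some $i\in G$ has $L_{ij}\ge1/\eta$ for every $j\in B$.

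Consider bad type $j$ with any strategy. The ratio $L_{ij}$ does not move on tasks with $\theta_j(q)\ge\theta_i(q)$, and Observation 1 applies on the other tasks. Hence $\mathbb E L_{ij}\le1$ for each $i$. By Markov's inequality, he passes with probability at most $K\eta=\sqrt{Km\varepsilon}$.

Now consider good type $i$ with full effort. If he fails, then either the old verdict was fail, or the old verdict was pass and $L_{ij}<1/\eta$ for some $j$. For a given $j$, the latter event has probability at most $1/\eta$ times its probability under $\theta_i\wedge\theta_j$, and hence at most $\varepsilon/\eta$. So he fails with probability at most $\varepsilon+m\varepsilon/\eta=\varepsilon+\sqrt{Km\varepsilon}$.

For the second inequality, fix a menu with error $\varepsilon'$. Build a benchmark test with $K$ blocks of $T$ periods. In block $i$, run the test that good type $i$ chooses, and simulate his optimal strategy by recording a success as a failure whenever that strategy would shirk. Pass the agent if he passes any block.

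Type $i$ passes block $i$ with probability $v_i\ge1-\varepsilon'$. Each bad type in the benchmark lies below some $\theta_j$, who could generate the same recorded outcomes by shirking. He therefore passes each block with probability at most $\varepsilon'$. Thus $\varepsilon^N_{KT}\le K\varepsilon'$. The bounds on rates follow because errors are nonincreasing in $T$. $\square$

### Proof of Theorem 2

*Part (i).* Fix an integer $n\ge2$ and a small $z>0$. Put $m=n^3$ and $\zeta=\log(1/z)$. There is one good type. For each bad type $j=1,\dots,m$ there are two tasks, with the following abilities.

| | type $j$ | every other type |
|---|---|---|
| $q_j$ | $z^m$ | $1-z$ |
| $q'_j$ | $z^{n^2}$ | $1-z^{n^2}$ |

Group monotonicity holds. Apply Lemma 1 with $\beta$ uniform, $x(q_j)=1/2$, and $x(q_j')=1-z^{n^2}$. On $q_j$, we have $D(\frac12\|1-z)\le\zeta/2$ and $\frac1mD(\frac12\|z^m)\le\zeta/2$. On $q'_j$, the two quantities in the lemma are zero and at most $n^2\zeta/m\le\zeta/2$. Hence $r^M\le\zeta/2$.

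We now construct a benchmark test. Cycle repeatedly through the bad types, giving each a turn. In $j$'s turn, assign $q_j$ until there is one success or there are $n^2$ failures. In the latter case, continue with $q_j'$ until there are $n$ successes. Fail the agent if and only if he has at least $T/n^2$ failures on primed tasks.

Every failing history has probability at most $z^T$ for the good type. Consider a passing history with $N$ completed turns and $F$ failures on unprimed tasks. It has at most $N$ successes on unprimed tasks and at most $F/n$ on primed tasks. Thus $T\le N+F+F/n+T/n^2$, which gives $N+F\ge(1-1/n)T$.

Type $j$ has $N_j\ge N/m-1$ completed turns, and each contributes a factor of at most $z^m$ to the probability of the history under that type. At most $n^2(N_j+1)$ of the $F$ failures are on $q_j$, and each of the others contributes a factor $z$. So the history has probability at most $z^{c_j}$ for type $j$, where

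$$c_j=mN_j+F-n^2(N_j+1)\ge(1-1/n)(N+F)-m\ge(1-1/n)^2T-m.$$

There are $2^T$ histories, so $r^N\ge(1-1/n)^2\zeta-\log2$. Taking $n$ and then $\zeta$ large proves the bound. Theorem 1 gives $r>0$.

*Part (ii).* We use Theorem 4, whose proof does not rely on this result. There are tasks $q_0,q_1,\dots,q_K$ and one bad type. Every type has ability $3/4$ on $q_0$. Good type $i$ has ability $1/2$ on $q_i$. All remaining abilities equal $z<1/2$.

This environment is group monotone and has binary skills with $\tau=1$. Moreover, $R\ge\log4\ge2D(z\|\frac12)$. By Theorem 4, $r=D(x\|\frac12)=D(x\|z)$, which tends to $\log2$ as $z\to0$.

In the benchmark, $q_0$ can be replaced by the principal's own randomization. In a deterministic test using the other tasks, consider the history with no successes. It has probability $(1-z)^T$ for the bad type. By Jensen's inequality, its average probability over good types is at least $(1-z)^T2^{-T/K}$. Whichever verdict follows it is a mistake for one group. Averaging over deterministic tests gives $r^N\le(\log2)/K-\log(1-z)$. Now let $z\to0$. Theorem 1 gives $r^N>0$. $\square$

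### Proof of Theorem 3

A *$(q,x,n)$-section*, with $x\in[0,1)$ and $n\ge1$, ends at the first attempt $t\ge n$ at which the fraction of successes is at least $x$. Let $S$ be its duration in the absence of a deadline.

**Lemma 2.** *Conditional on any history at the start of a $(q,x,n)$-section, the following hold for an agent of ability $\theta$.*

*(a) Under every strategy, $\Pr(S<\infty)\le e^{-nD^+(x\|\theta(q))}$.*

*(b) Under full effort, if $x\le\theta(q)$, then $\Pr(S>t)\le e^{-tD(x\|\theta(q))}$ for all integers $t\ge n$. If $x=0$, then $S=n$.*

*Proof.* For (a), suppose $x>\theta(q)$. By Observation 1, the likelihood ratio of $x$ to $\theta(q)$ is a nonnegative supermartingale. When the section ends, it is at least $e^{nD(x\|\theta(q))}$. The maximal inequality gives the bound. For (b), $S>t$ implies that the fraction of successes in the first $t$ attempts is below $x$, so Chernoff's bound applies. $\square$

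**Lemma 3.** *There is a declaration stage, independent of $T$, in which each good type has a strategy that never eliminates him and whose duration $Y$ satisfies $\mathbb Ee^{\nu Y}<\infty$ for all $\nu<R/2$.*

*Proof.* Let $\lambda$ attain $R$. Choose a sequence of tasks $q^1,q^2,\dots$ by taking $q^t$ to be a task whose count so far is furthest below $\lambda(q)t$. No count after $t$ terms exceeds $\lambda(q)t+1$, so each is at least $\lambda(q)t-|Q|$.

The stage has $K-1$ rounds. Each round compares two remaining candidates and assigns $q^1,q^1,q^2,q^2,\dots$ until the first success. A success in an odd period of the round eliminates the second candidate, and a success in an even period eliminates the first.

Type $i$ works only in even periods if he is the second candidate, and only in odd periods otherwise. He is never eliminated. Conditional on the past, a round lasts more than $2t$ periods with probability

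$$\prod_{s\le t}(1-\theta_i(q^s))\le Ce^{-Rt}$$

for a constant $C$. The claim follows. $\square$

*Upper bounds.* Take $i$ with $\Lambda_i=\Lambda$. Since $\Phi_i(\Lambda)=\Lambda$, the minimax theorem gives a $\beta$ for which Lemma 1 applies with $x=x_i^\Lambda$ and $A=\Lambda$. Thus $r\le r^M\le\Lambda$.

The minimax theorem also gives $\alpha\in\Delta(G)$ with $-\sum_i\alpha_i\log(1-\theta_i(q))\le R$ for all $q$. Fix a test, and let $p$ be the probability that it passes an agent who never succeeds. Every bad type has $v_j\ge p$. In each deterministic test, and whatever strategies the good types use, the $\alpha$-average probability of never succeeding is at least $e^{-RT}$ by Jensen's inequality. Hence $\sum_i\alpha_i(1-v_i)\ge(1-p)e^{-RT}$. The error is at least $e^{-RT}/2$, so $r\le R$.

*Lower bounds.* Fix $\phi\in(0,1)$. For each good type $i$, let $\lambda_i$ attain $\Phi_i(\Lambda)$, which is at least $\Lambda$. The mastery test for $i$ has one $(q,x_i^\Lambda(q),n_q)$-section for each $q$ in the support of $\lambda_i$, where $n_q=\lceil\phi T\lambda_i(q)\rceil$. By Lemma 2(a), every bad type finishes it with probability at most $e^{-\phi\Lambda T}$.

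On each task, either $x_i^\Lambda(q)=0$ or $D(x_i^\Lambda(q)\|\theta_i(q))=\Lambda$. By Lemma 2(b), type $i$ with full effort has $\Pr(S-n_q\ge y)\le e^{-\Lambda y}$ for all integers $y\ge1$. So $\mathbb Ee^{\nu(S-n_q)}$ is bounded uniformly in $T$ for each $\nu<\Lambda$. The $n_q$ sum to at most $\phi T+|Q|$. By Markov's inequality, type $i$ misses the deadline with probability $O(e^{-\nu(1-\phi)T})$. Offering these tests as a menu, with $\phi=1/2$, proves (i).

For (ii), run the declaration stage and then the mastery test for the surviving candidate, with a common deadline $T$. The bound for bad types holds conditional on any outcome of the stage. By Lemma 3, the bound for good types holds for every $\nu<\bar\nu=\min\{\Lambda,R/2\}$. Taking $\phi=\bar\nu/(\Lambda+\bar\nu)$ gives

$$r\ge\big(1/\Lambda+1/\bar\nu\big)^{-1}.$$

This is at least $\frac13\min\{\Lambda,R\}$, and it equals $\Lambda/2$ when $R\ge2\Lambda$. $\square$

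### Proof of Theorem 4

Write $r^*=D(x\|\theta_H)$. At $A=r^*$, the term $D^+(x_i^A(q)\|\theta_j(q))$ equals $D(x\|\theta_L)$ if $i$ is high and $j$ is low on $q$. Otherwise it is zero. Hence

$$\Phi_i(r^*)=D(x\|\theta_L)/\tau_i=r^*\tau/\tau_i.$$

It follows that $\Lambda=r^*$, and Theorem 3 gives $r\le r^M\le r^*$.

For the converse, give each attempt the score $X=\log(x/\theta_L)$ after a success and $X=\log\frac{1-x}{1-\theta_L}$ after a failure. Let $w_i$ be optimal weights for type $i$. They are supported on tasks on which he is high. His mastery test has a section for each task $q$ in the support, which ends when the score in that section reaches $w_i(q)r^*T$.

By Observation 1 and the maximal inequality, an agent who is low on $q$ finishes that section with conditional probability at most $e^{-w_i(q)r^*T}$. Every bad type therefore passes with probability at most $e^{-r^*T}$.

Let $\mathbb E_y$ denote expectation when the success probability is $y$. For $\mu>0$, the variational formula for relative entropy gives

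$$\nu:=-\log\mathbb E_{\theta_H}e^{-\mu X}=\min_y\big\{D(y\|\theta_H)+\mu\,\mathbb E_yX\big\}.$$

The minimizer decreases continuously from $\theta_H$ to zero as $\mu$ increases. Choose $\mu$ so that it equals $x$. Then $\nu=r^*+\mu D(x\|\theta_L)$. Evaluating the minimand at $y=\theta_L$, where $\mathbb E_yX<0$, shows that $\nu<D(\theta_L\|\theta_H)$.

Suppose that type $i$ begins his mastery test after $Y$ periods and exerts full effort. All of his attempts have success probability $\theta_H$. If he does not finish, his total score over $T-Y$ attempts is below the sum of the quotas plus a bounded overshoot for each section. It is thus at most $TD(x\|\theta_L)+C$, with $C\ge0$ independent of $T$. By Markov's inequality, this has probability at most

$$\exp\big(\mu TD(x\|\theta_L)+\mu C-\nu(T-Y)\big)=e^{\mu C}e^{-r^*T}e^{\nu Y}.$$

The bound holds trivially if $Y\ge T$. With a menu, or if $K=1$, take $Y=0$. If $R\ge2D(\theta_L\|\theta_H)$, use the declaration stage. Then $\nu<R/2$, so $\mathbb Ee^{\nu Y}<\infty$ by Lemma 3. In each case the error is $O(e^{-r^*T})$. $\square$

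### Proof of Theorem 5

**Lemma 4.** *Let $c\in(0,1)^Q$ and $\mathcal S\subset(0,1)^Q$. Suppose that, under full effort, a $T$-period test passes $c$ with probability at least $1/2$ and passes $\theta\wedge c$ with probability at most $1/10$ for each $\theta\in\mathcal S$. Then there is a randomly drawn mastery test of length $O(T\log 2T)$, with a universal constant, that passes every ability vector weakly above $c$ with probability at least $3/4$ and every $\theta\in\mathcal S$ with probability at most $1/4$.*

*Proof.* Let $H(x,y)=1-\sqrt{xy}-\sqrt{(1-x)(1-y)}$. We use the standard facts that $\sqrt H$ is a metric and that $D\ge2H$. For $\theta\in\mathcal S$, put $g_\theta(q)=H(c(q),(\theta\wedge c)(q))$. Let $\lambda(q)$ be the expected fraction of periods in which the given test assigns $q$ to type $c$.

*Step 1.* We show that $\sum_q\lambda(q)g_\theta(q)\ge c_0/T$, where $c_0=1/1250$. All probabilities in this step are for type $c$ under full effort.

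Let $L_t$ be the likelihood ratio of $\theta\wedge c$ to $c$ after $t$ periods. Put $a=1/250$, and let $\sigma$ be the largest $t\le T$ with $\sum_{s\le t}g_\theta(q_s)\le a$. Each task is determined before its outcome, so $\sigma$ is a stopping time.

The process $\sqrt{L_t}/\prod_{s\le t}(1-g_\theta(q_s))$ is a martingale with mean one, and the product is at least $1-a$ at $\sigma$. Hence $\mathbb E\sqrt{L_\sigma}\ge1-a$. Since $\mathbb EL_\sigma=1$, we have $\mathbb E(\sqrt{L_\sigma}-1)^2\le2a$, which implies $\Pr(L_\sigma<1/2)\le1/10$.

Also, $\Pr(\text{pass and }L_T\ge1/2)\le2/10$, because $\theta\wedge c$ passes with probability at most $1/10$. As $c$ passes with probability at least $1/2$, it follows that $\Pr(\sigma<T)\ge1/5$. Therefore $\mathbb E\sum_tg_\theta(q_t)\ge a/5=c_0$.

*Step 2.* For $\gamma\in(0,1)$, a *section at scale $\gamma$* on task $q$ is a $(q,x,\lceil2/\gamma\rceil)$-section, where $x$ is the least number in $[0,c(q)]$ with $H(x,c(q))\le\gamma/4$. Either $x=0$ or $D(x\|c(q))\ge\gamma/2$. By Lemma 2(b), its expected duration for type $c$ is at most $6/\gamma$.

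If $g_\theta(q)\ge\gamma$, then $\theta(q)<x$, and the triangle inequality gives $H(x,\theta(q))\ge\gamma/4$. By Lemma 2(a), type $\theta$ then finishes the section with probability at most $1/2$.

*Step 3.* Let $\gamma_k=2^{-k}$, and let $J$ be the least integer with $\gamma_J\le c_0/(2T)$. Every $g\in[0,1]$ satisfies $g\le\gamma_J+\sum_{k=1}^J\gamma_k\mathbf 1\{g\ge\gamma_k\}$. Write $p_k=\lambda\{q:g_\theta(q)\ge\gamma_k\}$. Step 1 gives $\sum_k\gamma_kp_k\ge c_0/(2T)$.

For each $k\le J$, draw $N_k=\lceil8T\gamma_k/c_0\rceil$ tasks independently from $\lambda$, and assign a section at scale $\gamma_k$ on each. Type $\theta$ finishes all of these sections with probability at most

$$\prod_k(1-p_k/2)^{N_k}\le e^{-2}<1/4.$$

Since $\gamma_J>c_0/(4T)$, we have $N_k\le16T\gamma_k/c_0$. The expected total duration for type $c$ is thus at most $96TJ/c_0$. With a deadline four times this large, he passes with probability at least $3/4$. Higher abilities can only help. $\square$

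For part (ii), apply Lemma 4 to each good type, with $c=\theta_i$ and $\mathcal S$ the set of bad types. Repeat the resulting test independently $O(\log(1/\delta))$ times and take the majority verdict. By Hoeffding's inequality, the menu of these tests has error at most $\delta$. The verdict is still nondecreasing in each section's sequence of outcomes, so full effort is optimal.

For part (i), let $c(q)=\min_{i\in G}\theta_i(q)$. All good types lie weakly above $c$ and all bad types weakly below it. If the benchmark test passes $c$ with probability at least $1/2$, apply Lemma 4 with $\mathcal S$ the set of bad types.

Otherwise, interchange success with failure and pass with fail. Apply Lemma 4 to $1-c$ and $\mathcal S=\{1-\theta_i:i\in G\}$, and then undo the interchange. After these two reversals, the verdict is again nondecreasing in each section's sequence of outcomes, so full effort is optimal. The test fails each bad type with probability at least $3/4$ and each good type with probability at most $1/4$. In either case, repetition and a majority verdict complete the proof. $\square$

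### Proof of Theorem 6

We first allow abilities in $\{0,1\}$ and identify a type with the set of tasks he can do. The next lemma, an instance of the sparse sampling method of Kearns et al. (2002), shows that an agent needs to know little about his own type in order to play well.

**Lemma 5.** *For all $T$ and $\eta>0$ there is a number $k$, independent of $Q$, with the following property. For every $T$-period test, there is a randomized procedure that, given any $\theta\in\{0,1\}^Q$, looks up at most $k$ coordinates of $\theta$, works only on tasks that it has found to be doable, and passes with probability at least $v_\theta-\eta$.*

*Proof.* Given a history $h$, the distribution of the next task depends only on the test, as does the expected verdict if $h$ is terminal. The agent's value satisfies

$$u(h)=\mathbb E_q\max\{u(h,q,f),\ \theta(q)\,u(h,q,s)\},$$

where $f$ and $s$ denote failure and success. Estimate $u(h)$ recursively: draw $N$ tasks from this distribution, look up $\theta$ on each, and average the expression above, using estimates in place of the continuation values.

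If $e_d$ bounds the mean absolute error with $d$ periods left, we can take $e_0=0$ and $e_d=2e_{d-1}+N^{-1/2}$. Hence $e_d\le2^TN^{-1/2}$.

When assigned $q$, the procedure looks up $\theta(q)$ and forms fresh estimates of the two continuation values. It works if $\theta(q)=1$ and success has the higher estimate. Its expected loss is at most $2^{T+1}N^{-1/2}$ per period. Choose $N$ so that the total is at most $\eta$. The number of lookups is bounded in terms of $T$ and $N$. $\square$

*The environment.* Take $k$ from Lemma 5 with $\eta=\delta/2$. Erdős and Sachs (1963) show that regular graphs of any degree at least three and arbitrarily large girth exist. Let $(V,\mathcal E)$ be a finite $12$-regular graph with no cycle shorter than $2^{2k}$.

All arithmetic on bits is modulo two. For a *labeling* $\ell:V\to\{0,1\}$ and an edge $uw$, let $\partial\ell(uw)=\ell(u)+\ell(w)$. There is a function $\chi:\mathcal E\to\{0,1\}$ that differs from every $\partial\ell$ on at least a quarter of the edges. Indeed, by Hoeffding's inequality, a random $\chi$ fails this requirement with probability at most $2^{|V|}e^{-|\mathcal E|/8}=2^{|V|}e^{-3|V|/4}<1$.

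Each edge $e$ has two tasks, $(e,0)$ and $(e,1)$. Each ordered pair $(u,w)\in V^2$, which we call the *cell* in row $u$ and column $w$, has four tasks $(u,w,a,b)$ with $a,b\in\{0,1\}$. Types are indexed by a labeling and by *tags* $\kappa:V^2\to\{0,1\}$.

- Good type $(\ell,\kappa)$ can do $(e,\partial\ell(e))$ on each edge and $(u,w,\ell(u),\kappa(u,w))$ in each cell.
- Bad type $(\ell',\kappa)$ can do $(e,\chi(e)+\partial\ell'(e))$ on each edge. In each cell he can do $(u,w,a,\kappa(u,w)+a\ell'(w))$ for both values of $a$.

By the choice of $\chi$, no bad type can do all the tasks of a good type.

*Part (i).* Draw $n$ *row edges* and $n$ *column edges*, independently and uniformly. Their endpoints are the sampled rows and columns. Assign once every task of these edges and every task of the cells in a sampled row and a sampled column. This takes at most $T_0=4n+16n^2$ periods. The verdict is reached as follows.

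1. Fail the agent if some sampled edge or cell has no success. Otherwise, pass him if he succeeds on both tasks of an edge, or on two tasks of a cell with the same $a$.

   If neither applies, each sampled edge displays a bit $\psi(e)$, and each sampled cell is of one of two kinds. A *single* has one success and displays its coordinate $a$. A *double* has one success for each $a$ and displays the sum of their $b$ coordinates.

2. If every sampled row contains a single, let $\hat\ell(u)$ be the bit displayed by the first single in row $u$. Pass the agent if and only if $\psi=\partial\hat\ell$ on all row edges.

3. Otherwise some sampled row contains only doubles. Let $\hat\ell'(w)$ be the bits displayed by the first such row. Fail the agent if and only if $\psi=\chi+\partial\hat\ell'$ on all column edges.

Consider a superset of good type $(\ell,\kappa)$. He is never failed in step 1. If the test continues, then $\psi=\partial\ell$ and singles in row $u$ display $\ell(u)$, so he is never failed in step 2. Each row $u$ defines a labeling $\ell'_u$ of all columns, with value zero at cells that are not doubles. To fail in step 3, some sampled row must satisfy $\partial(\ell+\ell'_u)=\chi$ on all column edges. These edges are independent of the rows, so the probability is at most $2n(3/4)^n$.

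Consider a subset of bad type $(\ell',\kappa)$. He is never passed in step 1. If the test continues, then $\psi=\chi+\partial\ell'$ and doubles in column $w$ display $\ell'(w)$, so he is never passed in step 3. Given the column edges, the rule defining $\hat\ell$ gives a labeling of all rows, with value zero at rows that have no single. This labeling is independent of the row edges. To pass in step 2, he needs $\partial(\hat\ell+\ell')=\chi$ on all row edges, which has probability at most $(3/4)^n$.

Choose $n$ so that $2n(3/4)^n\le\delta/2$. Then $T_0$ depends only on $\delta$. Since no task is repeated, the bounds extend to ability vectors in $[0,1]^Q$, which behave as random sets of tasks.

*Part (ii).* The test for good type $(\ell,\kappa)$ draws $n$ random edges and requires success on $(e,\partial\ell(e))$ for each. That type passes surely. Every bad type passes with probability at most $(3/4)^n$.

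*Part (iii).* Fix a $T$-period test. Bad type $(\ell',\kappa)$ will run the procedure of Lemma 5 on behalf of an imaginary good type $(\ell,\tilde\kappa)$, whom he invents as the lookups arrive. Put $\psi=\chi+\partial\ell'$.

A lookup requires the labels of at most two vertices, so there are at most $k'=2k$ requests for labels. He maintains a forest $F$ of labeled vertices, initially empty, with $\partial\ell=\psi$ on the edges of $F$. Suppose that request number $p$ is for an unlabeled vertex $u$.

- If $u$ is within distance $2^{k'-p}$ of $F$, he adds a shortest path from $F$ to $u$. He labels its new vertices in order so that $\partial\ell=\psi$ along it.
- Otherwise he adds $u$ as a new component and labels it by a fair coin.

When a lookup concerns cell $(u,w)$, he obtains $\ell(u)$ in this way and sets $\tilde\kappa(u,w)=\kappa(u,w)+\ell(u)\ell'(w)$.

By induction, distinct components of $F$ are more than $2^{k'-p}$ apart after request $p$. Also, $F$ has fewer than $2^{k'}$ vertices. Two adjacent labeled vertices therefore lie in the same component, and the edge between them belongs to $F$, since otherwise there would be a short cycle. So $\partial\ell=\psi$ on every edge whose endpoints are labeled. Together with the definition of $\tilde\kappa$, this shows that every task reported as doable is one that the bad type can really do.

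Now draw $(\ell',\kappa)$ uniformly. We claim that each new label and tag is a fair coin, independent of everything generated before. Inductively, conditional on what has been generated, the values of $\ell'$ at unlabeled vertices and the unused values of $\kappa$ are independent fair coins, independent also of $\ell'$ on $F$. A new tag contains an unused value of $\kappa$ as a summand, so it is uniform and reveals nothing about $\ell'$. A new label is either a fresh coin or contains the value of $\ell'$ at the newly labeled vertex as a summand. This proves the claim and preserves the induction hypothesis.

The answers to the lookups thus have the same joint distribution as for a uniformly drawn good type. So do the outcomes of the test, because the procedure works only on tasks reported as doable. The average of $v_j$ over bad types is therefore at least the average of $v_i$ over good types minus $\delta/2$. The error is at least $\frac12-\delta/4$.

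Finally, replace the abilities $0$ and $1$ by $z$ and $1-z$. For any strategy, this changes the probability of passing a test of length $t$ by at most $tz$. Likewise, a vector above a perturbed good type is within $z$ in each coordinate of one above the original type, and similarly for vectors below bad types. For small $z$, all three statements hold with abilities in $(0,1)$. $\square$

## References

Aaronson, S. (2008), "Quantum certificate complexity." *Journal of Computer and System Sciences*, 74, 313–322.

Ball, I. and D. Kattwinkel (2019), "Probabilistic verification in mechanism design." arXiv:1908.05556.

Ben-Sasson, E., O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan (2006), "Robust PCPs of proximity, shorter PCPs, and applications to coding." *SIAM Journal on Computing*, 36, 889–974.

Brandão, F., A. Harrow, J. Lee, and Y. Peres (2020), "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements." *IEEE Transactions on Information Theory*, 66, 5037–5054.

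Cetemen, D. and F. Dilmé (2026), "Dynamic test design." arXiv:2610.31817.

Charikar, M., K. Makarychev, and Y. Makarychev (2009), "Integrality gaps for Sherali–Adams relaxations." In *Proceedings of STOC 2009*.

Chernoff, H. (1959), "Sequential design of experiments." *Annals of Mathematical Statistics*, 30, 755–770.

Deb, R. and C. Stewart (2018), "Optimal adaptive testing: Informativeness and incentives." *Theoretical Economics*, 13, 1233–1274.

Erdős, P. and H. Sachs (1963), "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl." *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, 12, 251–257.

Feige, U., P. Raghavan, D. Peleg, and E. Upfal (1994), "Computing with noisy information." *SIAM Journal on Computing*, 23, 1001–1018.

Glazer, J. and A. Rubinstein (2004), "On optimal rules of persuasion." *Econometrica*, 72, 1715–1736.

Grünwald, P., R. de Heide, and W. Koolen (2024), "Safe testing." *Journal of the Royal Statistical Society, Series B*, 86, 1091–1128.

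Hancart, N. (2022), "Designing the optimal menu of tests." Unpublished paper.

Jayram, T. S. (2009), "Hellinger strikes back: A note on the multi-party information complexity of AND." In *Proceedings of APPROX–RANDOM 2009*.

Kalemaj, I., S. Raskhodnikova, and N. Varma (2023), "Sublinear-time computation in the presence of online erasures." *Theory of Computing*, 19.

Kearns, M., Y. Mansour, and A. Ng (2002), "A sparse sampling algorithm for near-optimal planning in large Markov decision processes." *Machine Learning*, 49, 193–208.

Kelman, E., E. Linder, and S. Raskhodnikova (2024), "Online versus offline adversaries in property testing." arXiv:2411.18617.

Komiyama, J., T. Tsuchiya, and J. Honda (2022), "Minimax optimal algorithms for fixed-budget best arm identification." arXiv:2206.04646.

Levin, L. (1987), "One way functions and pseudorandom generators." *Combinatorica*, 7, 357–363.

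Lewis, C. and K. Sheehan (1990), "Using Bayesian decision theory to design a computerized mastery test." *Applied Psychological Measurement*, 14, 367–386.

Modak, E., N. Sangwan, M. Bakshi, B. K. Dey, and V. M. Prabhakaran (2023), "Hypothesis testing for adversarial channels: Chernoff–Stein exponents." arXiv:2304.14166.

Nitinawarat, S., G. Atia, and V. Veeravalli (2013), "Controlled sensing for multihypothesis testing." *IEEE Transactions on Automatic Control*, 58, 2451–2464.
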